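# A Square-Root Law for Spectral Gradient Descent with Gaussian Sampling in Non-Convex Matrix Factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study spectral gradient descent on a factor $U\in\mathbb R^{p\times r}$ of a low-rank positive semi-definite matrix with condition number $\tau$. With Gaussian stochastic gradients, the method depends on $\sqrt\tau$ where its Euclidean counterpart depends on $\tau$.**

For smooth, restricted strongly convex losses whose gradient vanishes at a rank-$r$ solution, we prove this rate locally, provided $p$ is large relative to the rank, the batch size and the conditioning of the loss. For noiseless streaming Gaussian matrix sensing we prove it globally. From every full-rank initial factor no larger in norm than the true one, $p\sqrt\tau\log(1/\varepsilon)$ samples give accuracy $\varepsilon$ at the exact rank, and $p/\sqrt\varepsilon$ samples do so for the best iterate at any larger rank. These global bounds need distinct nonzero eigenvalues. They hide factors polynomial in $r$, $\log p$ and the inverse relative eigengap, and they require $p$ to exceed a polynomial in these quantities and $\tau$. Finally, for sensing at the exact rank with batches small relative to $p/\tau$, no step-size rule based on the past improves the exponent $1/2$, and under every such rule Euclidean stochastic gradient descent has exponent at least $1$.

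***Index Terms*—Non-convex optimization, low-rank recovery, spectral gradient descent, Muon, condition number**

## I. Introduction

Consider a convex program over the positive semi-definite (PSD) cone,

$$\min_{X\in\mathbb R^{p\times p},\;X\succeq0} f(X),\tag{I.1}$$

whose solution $X^\star$ has rank $r^\star\ll p$. The Burer–Monteiro approach [2] picks $r\ge r^\star$ and works with

$$\min_{U\in\mathbb R^{p\times r}} f(UU^\top).\tag{I.2}$$

The factorization saves memory, but it creates ill-conditioning. Even for a perfectly conditioned $f$, the standard local guarantee for gradient descent on (I.2) is of order $\tau\log(1/\varepsilon)$ iterations [3], where $\tau$ is the ratio of the extreme nonzero eigenvalues of $X^\star$.

Hsieh et al. [1] proposed to run steepest descent on $U$ in the *spectral* norm. Its search direction goes back to [4] and now underlies the Muon optimizer [5]. They proved guarantees parallel to the Euclidean ones, assuming that the whole initial sublevel set lies near the solution. Two questions remain. Does the non-Euclidean step repair the ill-conditioning caused by the factorization? If so, does the gain survive without a good initialization?

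We answer both questions for Gaussian stochastic gradients. The mechanism comes from the factorization. Isotropic noise in $\nabla f(X)$ gets multiplied by $U$, so orthogonalizing the noisy gradient divides, on average, by $(U^\top U)^{1/2}$. This removes a square root of the condition number.

- **General losses (Theorem 1).** Under restricted smoothness and strong convexity, with $r=r^\star$, $\nabla f(X^\star)=0$ and $p$ large, the method converges locally at a linear rate proportional to $1/\sqrt\tau$.
- **Arbitrary initialization (Theorem 2).** For streaming Gaussian sensing in high dimension with separated eigenvalues, the $\sqrt\tau$ dependence holds from *every* bounded full-rank $U_0$, including the time spent near saddle points. The factor $U_0$ may be arbitrarily small, or orthogonal to the range of $X^\star$.
- **Tightness and separation (Theorem 3).** For sensing with small batches and $r=r^\star$, no step-size rule based on the past gives an asymptotic rate better than order $1/\sqrt\tau$ for the spectral method, or $1/\tau$ for the Euclidean one.

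**Related work:** The closest result is due to Ma et al. [6]. For *exact* gradients of $\|X-X^\star\|_F^2$, they obtain a rate free of $\tau$ from a scaled orthonormal initialization, which must be small and random when $r<p$. Their analysis reduces the dynamics to scalar recursions. Theorem 3 shows that this rate does not survive small-batch sampling, and our upper bounds need no such reduction. Kang et al. [7] analyze a smoothed spectral flow on the same loss, and the experiments in [8] find that Muon's advantage in factorization depends on the problem.

The idea that noise shapes the mean of an orthogonalized update is not ours. Isotropic noise on the parameter gradient turns that mean into a plain gradient step [10], [11], whereas structured noise can precondition it [10]. For matrix least squares, Paquette et al. [9] find a square-root preconditioning by the data covariance. Jacobs et al. [12] relate reparameterized steepest descent to mirror flows. Our contribution is a tight convergence theory, including a global one, for the non-convex problem (I.2).

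Other algorithms also reduce the dependence on $\tau$. Explicit preconditioning by $(U^\top U)^{-1}$ removes it locally [13], [14], and a damped version nearly removes it from a small random start [15]. Accelerated stochastic methods give square-root gains in least squares [16]. Our lower bounds do not concern these methods.

Our treatment of saddle points follows the Lyapunov approach of Pemantle [17]. The new ingredient is an explicit potential that is insensitive to the largest curvature, so that escaping costs no extra power of $\tau$.

## II. Background

### A. Notations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $|\cdot|$ for the Euclidean norm of a vector. The letters $c,C$ denote positive absolute constants that may change between occurrences.

After rescaling, the nonzero eigenvalues of $X^\star$ are

$$1=\lambda_1\ge\dots\ge\lambda_{r^\star}=1/\tau,\qquad\text{and we set }\sigma=\tau^{-1/2}.$$

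For $U$ of full column rank, $U=QS$ is the polar decomposition, with $S=(U^\top U)^{1/2}$. We put $X=UU^\top$, $E=X-X^\star$, $e=\|E\|_F$ and $G=\nabla f(X)$, which is symmetric.

### B. Matrix operators

For $Y$ of full column rank, the spectral #-operator of [1] is

$$[Y]^\#_\infty=\|Y\|_*\,Y(Y^\top Y)^{-1/2},\qquad [0]^\#_\infty=0.\tag{II.1}$$

### C. Stochastic gradients

Let $Z$ be a standard Gaussian vector in the space of symmetric matrices. Its diagonal entries have variance $1$ and the others have variance $1/2$. Fix an integer $B\ge1$. We use two unbiased estimates $\tilde G$ of $G$, drawn afresh at each iteration.

- *Injected noise.* For any $f$, let $\tilde G=G+\|G\|_F\,Z/\sqrt B$.
- *Streaming sensing.* Draw independent copies $A_1,\dots,A_B$ of $Z$ and observe $y_l=\langle A_l,X^\star\rangle$. Here $f(X)=\frac12\|X-X^\star\|_F^2$, no noise is injected, and

$$\tilde G=\frac1B\sum_{l=1}^B\big(\langle A_l,X\rangle-y_l\big)A_l.\tag{II.2}$$

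### D. Review of Euclidean methods

Stochastic gradient descent on (I.2) is the iteration

$$U_{i+1}=U_i-\eta_i\tilde G_iU_i.\tag{II.3}$$

Its mean step is $-\eta_iGQS$. The factor $S$ slows down the directions in which $U$ is small.

## III. Stochastic Spectral Gradient Methods for PSD-Constrained Problems

We analyze Algorithm 4 of [1] with the gradient replaced by its estimate.

---
**Algorithm 1** Stochastic Spectral Gradient Descent for (I.2)

**Input:** $U_0$ of full column rank, step-sizes $\eta_i$.
**for** $i=0,1,\dots,k-1$ **do**
  $U_{i+1}=U_i-\eta_i[\tilde G_iU_i]^\#_\infty$
**end for**
**Return:** $U_k$

---

Throughout this section, $\eta_i=\gamma/\|U_i\|_*$ for a constant $\gamma$.

Here is the intuition. Lemma 1 below shows that the mean step is close to $-\gamma GQ$, with no factor $S$. An eigenvalue $t^2$ of $X$ then responds to the gradient in proportion to $t$, instead of $t^2$. The largest eigenvalue limits the step-size and the smallest sets the speed, so $\tau$ becomes $\sqrt\tau$.

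We measure progress by the Bregman divergence of $\frac23\operatorname{Tr}X^{3/2}$, which suits these dynamics better than $f$:

$$D(U)=\tfrac23\operatorname{Tr}X^{3/2}-\operatorname{Tr}\big(X(X^\star)^{1/2}\big)+\tfrac13\operatorname{Tr}(X^\star)^{3/2}.\tag{III.1}$$

### A. Linear Rate for Smooth and Strongly Convex Objectives

**Theorem 1.** *Let $r=r^\star$. Assume that every PSD matrix $X$ of rank at most $r$ satisfies*

$$\langle\nabla f(X),X-X^\star\rangle\ge\mu\|X-X^\star\|_F^2,\qquad\|\nabla f(X)\|_F\le L\|X-X^\star\|_F,\tag{III.2}$$

*and put $\kappa=L/\mu$. Use either estimate of Section II-C. Let $\delta\in(0,1)$ and suppose that*

$$p\ge C\kappa^2(r^3+B),\qquad0<\gamma\le\frac{cB}{\kappa L\,pr},\qquad\|X_0-X^\star\|_F\le\frac{c\sqrt\delta}{\kappa\tau}.$$

*Then, with probability at least $1-\delta$, for all $k\ge0$,*

$$\|X_k-X^\star\|_F^2\le\frac{C\sqrt\tau}{\delta}\Big(1-\frac{3\gamma\mu}{8\sqrt\tau}\Big)^k\|X_0-X^\star\|_F^2.\tag{III.3}$$

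*Proof.* See Section C in the supplementary material. □

**Remark 1.** Condition (III.2) holds when $f$ is smooth and restricted strongly convex in the Frobenius norm and $\nabla f(X^\star)=0$. Fix $\kappa$ and $\delta$, and take the largest allowed $\gamma$. For sensing, (III.3) gives accuracy $\varepsilon$ with $O(pr\sqrt\tau\log(1/\varepsilon))$ samples. With injected noise one can take $B$ proportional to $p$, which gives $O(r\sqrt\tau\log(1/\varepsilon))$ iterations, independently of the dimension.

### B. Convergence from Arbitrary Initialization

Our main result removes the initialization condition for sensing. It also allows the rank to be overestimated.

**Theorem 2.** *There are absolute constants $C_0,C_1,C_2$ with the following property. Consider streaming sensing with $B=1$ and $r\ge r^\star$. Let $g,\delta\in(0,1)$, and assume $\lambda_{j+1}\le(1-g)\lambda_j$ for $j<r^\star$. Set*

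$$N=\frac{C_0\,r\log p}{g\delta},\qquad\gamma=\frac1{pN^{C_1}},$$

*and assume $p\ge(N\tau)^{C_2}$. Let $U_0$ be any matrix of full column rank with $\|U_0\|\le1$, and let $0<\varepsilon\le1/(2\tau)$. Each of the following holds with probability at least $1-\delta$.*

*(a) If $r=r^\star$, then $\|X_k-X^\star\|_F\le\varepsilon$ for all $k\ge N^{C_2}\,p\sqrt\tau\,\log(1/\varepsilon)$.*

*(b) For any $r\ge r^\star$, we have $\min_{i\le k}\|X_i-X^\star\|_F\le\varepsilon$ for $k\ge N^{C_2}\,p/\sqrt\varepsilon$.*

*Proof.* See Section D in the supplementary material. □

**Remark 2.** The constant $\gamma$ does not depend on $\tau$, $r^\star$ or $\varepsilon$. In the over-parameterized case, part (b) is an error of order $1/k^2$, whereas randomly initialized Euclidean gradient descent with a small constant step has error $\Omega(1/k)$ [18]. We have not optimized the exponents $C_1,C_2$.

## IV. Convergence Comparison with the Euclidean Method

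To separate the two methods, we need a lower bound that allows any tuning.

**Theorem 3.** *Consider streaming sensing with $r=r^\star$ and $p\ge Cr\tau(r^3+B)$. Let $U_0$ have full column rank, with $X_0\ne X^\star$. Each $\eta_i\ge0$ may depend on $X^\star$ and on the past, but not on the current batch. Then, almost surely,*

$$\limsup_{k\to\infty}\frac1k\log\|X_k-X^\star\|_F\ \ge\ -\frac{CB}{p\,\|X^\star\|_F^2}\times\begin{cases}\tau^{-1/2}&\text{for Algorithm 1},\\ \tau^{-1}&\text{for (II.3)}.\end{cases}\tag{IV.1}$$

*Proof.* See Section E in the supplementary material. □

We always have $1\le\|X^\star\|_F^2\le r$. Suppose that $\|X^\star\|_F^2$ is of order $r$, as when half of the nonzero eigenvalues exceed $1/2$. Then Theorems 1 and 3 match up to a constant. With the best step-sizes, the asymptotic number of samples per digit of accuracy is $\Theta(pr\sqrt\tau)$ for Algorithm 1 and $\Omega(pr\tau)$ for (II.3).

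## V. Conclusion

In the Gaussian, high-dimensional regimes above, the spectral step replaces the condition number of the solution by its square root. For sensing with separated eigenvalues, this gain holds from every bounded full-rank initialization.

Our analysis leaves open momentum, asymmetric factors, noisy labels and batches much larger than $p$. We also do not know whether Theorem 2 needs the eigengap, or the lower bound on $p$ in terms of $\tau$.

## Supplementary Material

One-step expectations are conditional on the current iterate $U$, and $U_+$ is the next iterate. Replacing $U$ by $UO$, with $O$ orthogonal, replaces $U_+$ by $U_+O$. So in one-step estimates for quantities invariant under this change, we may assume that $S$ is diagonal with decreasing entries.

We write $V=O_m(a)$ if $(\mathbb E|V|^k)^{1/k}\le Ca$ for all $k$ up to a large absolute constant. Products of such bounds follow from Hölder's inequality.

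### A. The Mean and the Noise of One Step

Put $W=[\tilde GU]^\#_\infty/\|U\|_*$, so that $U_+=U-\gamma W$. Let $\nu=\|G\|_F/\sqrt B$.

**Lemma 1.** *Let $p\ge C(r^3+B)$ and let $S$ be diagonal. Then $U_+$ has full column rank almost surely, and:*

*(a) $\mathbb EW=GQ\Lambda+\|G\|_FR$, where $\Lambda$ is diagonal, $\|\Lambda-I\|\le C\sqrt{r/p}$ and $\|R\|_F\le C(r^3+B)/p$.*

*(b) $\|W\|=O_m(\nu\sqrt p)$. For each fixed orthogonal projector $\Pi_0$ of rank at most $r$, $\|\Pi_0W\|_F=O_m(\nu(r+\sqrt B))$.*

*(c) If $B=1$ and $p\ge Cr^4$, then $\mathbb E(v^\top Wz)^2\ge c\nu^2$ for all unit vectors $v,z$.*

*Proof.* Assume $G\ne0$, since otherwise $W=0$. Let $\hat G=G/\|G\|_F$ and $Z^\perp=Z-\langle Z,\hat G\rangle\hat G$. In law, both estimates have the form

$$\tilde G=\nu\chi\,(Z^\perp+\sqrt B\,\xi\hat G),\qquad(\chi,\xi)\text{ independent of }Z.$$

For injected noise, $\chi=1$ and $\xi\sim\mathcal N(1,1/B)$. For sensing, split each $A_l$ along $\hat G$ and its orthogonal complement. This gives $\xi=\chi>0$, with $B\chi^2$ chi-square with $B$ degrees of freedom. In both cases $\chi,\xi=O_m(1)$ and $\mathbb E\chi^2=\mathbb E\chi\xi=1$.

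Set $Y=(Z^\perp+\sqrt B\xi\hat G)Q$ and $\Gamma=2Y^\top Y/p$. By (II.1),

$$W=\nu\chi\,YJ(\Gamma),\qquad J(\Gamma)=\frac{\operatorname{Tr}M}{\operatorname{Tr}S}\,SM^{-1},\qquad M=(S\Gamma S)^{1/2}.\tag{A.1}$$

*Bounds on $J$ that do not depend on $S$.* These are akin to the relative perturbation bounds for polar factors in [19]. Suppose $a_-I\preceq\Gamma\preceq a_+I$. Operator monotonicity gives $\sqrt{a_-}S\preceq M\preceq\sqrt{a_+}S$. Also, $J_0=SM^{-1}$ satisfies $J_0J_0^\top=\Gamma^{-1}$. Hence the singular values and the diagonal entries of $J$ lie in $[\sqrt{a_-/a_+},\sqrt{a_+/a_-}]$.

Differentiating $M^2=S\Gamma S$ gives $M\,dM+dM\,M=M\Omega M$, where $\Omega=J_0^\top d\Gamma J_0$. In an eigenbasis of $M$, with eigenvalues $M_i$,

$$(dM\,M^{-1})_{ij}=\frac{M_i}{M_i+M_j}\,\Omega_{ij}.$$

Thus $\|dM\,M^{-1}\|_F\le\|\Omega\|_F$ and $|\operatorname{Tr}dM|\le\frac12\|\Omega\|\operatorname{Tr}M$. Since $dJ_0=-J_0\,dM\,M^{-1}$,

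$$\|dJ\|\le2a_+^{1/2}a_-^{-3/2}\|d\Gamma\|_F,\qquad J(I)=I.\tag{A.2}$$

*Splitting $Y$.* Fix a test matrix $F\in\mathbb R^{p\times r}$ with $\|F\|_F=1$. Let $\Pi$ project onto a $3r$-dimensional space containing the ranges of $Q$, $GQ$ and $F$. Put $Y_1=\Pi Y$ and $Y_2=(I-\Pi)Y=(I-\Pi)ZQ$. Then $\|Y_1\|_F=O_m(r+\sqrt B)$.

In an orthonormal basis, $Y_2$ is a $(p-3r)\times r$ matrix with independent $\mathcal N(0,1/2)$ entries. It is uncorrelated with $\Pi Z\Pi$ and with $\langle Z,\hat G\rangle$, so it is independent of $(Y_1,\chi)$.

For an $n\times r$ standard Gaussian matrix with $n\ge2r$, all singular values lie in $\sqrt n\pm(\sqrt r+t)$ with probability at least $1-2\exp(-t^2/2)$ [20]. The smallest is below $t\sqrt n$ with probability at most $(Ct)^{n-r+1}$ [21, Prop. A.3]. For $\Gamma_2=2Y_2^\top Y_2/p$, these facts give

$$\|\Gamma_2-I\|=O_m(\sqrt{r/p}),\qquad\|\Gamma_2^{-1}\|=O_m(1).$$

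As $\Gamma=\Gamma_2+2Y_1^\top Y_1/p$, we may take $a_+,1/a_-=O_m(1)$ on the convex hull of $I,\Gamma,\Gamma_2$. This proves (b), upon choosing $F$ with the same range as $\Pi_0$. Moreover, $(I-\Pi)U_+=-\gamma\nu\chi Y_2J$ has rank $r$ almost surely when $\gamma>0$.

*Proof of (a).* Let $\Lambda=\mathbb EJ(\Gamma_2)$, which does not depend on $F$. Conjugation by a diagonal sign matrix fixes $S$ and preserves the law of $\Gamma_2$, so $\Lambda$ is diagonal. The bound on the diagonal of $J$ gives $\|\Lambda-I\|\le C\sqrt{r/p}$. By independence,

$$\mathbb E\langle F,\nu\chi Y_1J(\Gamma_2)\rangle=\langle F,GQ\Lambda\rangle.$$

By (A.2), replacing $\Gamma_2$ by $\Gamma$ changes this by at most $C\nu(r+\sqrt B)^3/p\le C\|G\|_F(r^3+B)/p$.

*Proof of (c).* For symmetric $V$ we have $\mathbb E\langle\tilde G,V\rangle^2\ge\nu^2\|V\|_F^2$. Hence $\mathbb E(v^\top\tilde GQz)^2\ge\nu^2/2$. When $B=1$, (A.2) gives $\|J-I\|=O_m(r/\sqrt p)$. So $v^\top(W-\tilde GQ)z=O_m(\nu r^2/\sqrt p)$, which is negligible. □

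We abbreviate $\epsilon_0=C(\sqrt{r/p}+(r^3+B)/p)$, so that $\|\mathbb EW-GQ\|_F\le\epsilon_0\|G\|_F$.

### B. Properties of the Potential

Let $T=X^{1/2}$, $T^\star=(X^\star)^{1/2}$, $H=T-T^\star$ and $\alpha=\|HT\|_F$. Note that $U=TQ$ and

$$E=HT+T^\star H=HT+TH-H^2.\tag{B.1}$$

Let $(t_i,q_i)$ and $(m_j,v_j)$, for $i,j\le p$, be the eigenpairs of $T$ and $T^\star$ in decreasing order. The weights $\pi_{ij}=\langle q_i,v_j\rangle^2$ form a doubly stochastic matrix. Expanding the traces gives

$$D=\tfrac13\sum\pi_{ij}(t_i-m_j)^2(2t_i+m_j),\quad e^2=\sum\pi_{ij}(t_i^2-m_j^2)^2,\quad\alpha^2=\sum\pi_{ij}t_i^2(t_i-m_j)^2.\tag{B.2}$$

**Lemma 2.** *The following hold.*

*(a) $\alpha\le e$, $\ \langle HT,E\rangle\ge\alpha^2$, and $e^2\le3(\|U\|+1)D$.*

*(b) $\|H\|^3\le3D$ and $D\le r^{1/4}e^{3/2}$.*

*(c) If $r=r^\star$ and $t_r\ge\sigma/2$, then $D\le4e^2/(3\sigma)$ and $\|H\|_F\le\min\{2e/\sigma,\sqrt{6D/\sigma}\}$.*

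*(d) If $\|H\|\le\sigma/2$, then $e\le3\alpha$.*

*(e) If $p\ge C(r^3+B)$, then*

$$\mathbb ED(U_+)\le D-2\gamma\langle HT,G\rangle+2\gamma\epsilon_0\alpha\|G\|_F+C\gamma^2\nu^2pr\,(\|U\|+\gamma\nu\sqrt p).\tag{B.3}$$

*Proof.* (a) Compare terms in (B.2), using $\langle HT,E\rangle=\sum\pi_{ij}t_i(t_i+m_j)(t_i-m_j)^2$.

(b) We use the Powers–Størmer argument. Since $T+T^\star\succeq\pm H$, an eigenbasis of $H$ gives

$$\|H\|^3\le\operatorname{Tr}H^2(T+T^\star)=\langle H,E\rangle=\sum\pi_{ij}(t_i-m_j)^2(t_i+m_j)\le3D.$$

Next, $D\le\frac23\sum\pi_{ij}|t_i^2-m_j^2|^{3/2}$. The pairs with $t_i\ne m_j$ have total weight at most $2r$, so Hölder's inequality gives the second claim.

(c) Here $t_i\ne m_j$ implies $t_i+m_j\ge\sigma/2$. Compare (B.2) with $\|H\|_F^2=\sum\pi_{ij}(t_i-m_j)^2$.

(d) Let $\Pi^\star$ project onto the range of $X^\star$. Then $HT^\star=HT\Pi^\star-H^2\Pi^\star$ and $\|H^2\Pi^\star\|_F\le\|H\|\|HT^\star\|_F/\sigma$. Thus $\|HT^\star\|_F\le2\alpha$, and (B.1) applies.

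(e) The gradient of $\frac23\operatorname{Tr}(UU^\top)^{3/2}$ is $2TU$. It is obtained by applying $x\mapsto2x|x|$ to the symmetric dilation of $U$. Scalar Lipschitz constants carry over to the Frobenius norm, so this gradient is $4a$-Lipschitz on $\{\|U\|\le a\}$. The rest of $D$ is concave in $U$. Hence

$$D(U+\Delta)\le D(U)+2\langle HTQ,\Delta\rangle+2(\|U\|+\|\Delta\|)\|\Delta\|_F^2.$$

Take $\Delta=-\gamma W$, apply Lemma 1, and use $\langle HTQ,GQ\rangle=\langle HT,G\rangle$. □

### C. Proof of Theorem 1

Consider the region $D\le c_0\sigma^3/\kappa^2$, with $c_0$ a small constant. There Lemma 2 gives $\|H\|\le\sigma/2$, hence $t_r\ge\sigma/2$, $\|U\|\le3/2$ and $e^2\le8D\le1$. It also gives

$$\|H^2\|_F\le\frac{2e}\sigma\sqrt{\frac{6D}\sigma}\le\frac e{4\kappa}.$$

By (B.1) and (III.2), $2\langle HT,G\rangle=\langle E+H^2,G\rangle\ge\frac34\mu e^2$. The conditions on $p$ and $\gamma$ bound each of the last two terms of (B.3) by $\gamma\mu e^2/8$. Therefore

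$$\mathbb ED(U_+)\le D-\tfrac12\gamma\mu e^2\le(1-\tfrac38\gamma\mu\sigma)D.$$

So $(1-\frac38\gamma\mu\sigma)^{-k}D(U_k)$, stopped on leaving the region, is a nonnegative supermartingale. By Ville's maximal inequality, it never exceeds $D(U_0)/\delta$, with probability at least $1-\delta$.

Weyl's inequality gives $t_r\ge\sigma/2$ at $U_0$. Hence $D(U_0)/\delta\le4e_0^2/(3\sigma\delta)\le c_0\sigma^3/\kappa^2$. On the above event the iterates therefore never leave the region, and $e^2\le8D$ yields (III.3). □

### D. Proof of Theorem 2

Now $G=E$ and $\nu=e$. By Lemma 2(a) and (e), $D$ decreases on average unless $\alpha\ll e$, which happens near saddle points. We add a small correction that makes progress there.

**Lemma 3.** *In the setting of Theorem 2, let $\sigma/N\le\rho\le N$. There is a function $\mathcal L$ with $|\mathcal L-D|\le(D+\rho^3)/4$ everywhere, such that every full-rank $U$ with $\rho^3\le D(U)\le N\rho^3$ satisfies*

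$$\mathbb E\mathcal L(U_+)\le\mathcal L(U)-\gamma\rho^4N^{-C}.$$

*Proof.* We choose absolute constants $n_1,\dots,n_5$ in this order, each large relative to the earlier ones, and take

$$b=\rho^2N^{-4},\quad\zeta=\gamma\rho^3N^{n_1},\quad\theta=N^{-n_2},\quad\omega=N^{-n_3},\quad\gamma p=N^{-n_4},\quad p\ge(N\tau)^{n_5}.$$

Thus $C_1=n_4$ and $C_2\ge n_5$. We use two conventions.

- $\mathsf P$ denotes a factor bounded by an absolute power of $N$ that does not depend on the $n_i$.
- $o(1)$ denotes a quantity bounded by $(N\tau)^{C'}/\sqrt p$, where $C'$ may depend on $n_1,\dots,n_4$.

In the stated range of $D$, Lemma 2 gives

$$\|H\|\le N\rho,\qquad\|U\|\le\mathsf P,\qquad\rho^2/N\le e\le\mathsf P.\tag{D.1}$$

Let $\mathcal J=\{j\le r^\star:\rho^2/N^2\le\lambda_j\le N\rho^2\}$. Call an index $j\le r^\star$ *matched* if $|t_i-m_j|\le gm_j/8$ for some $i$.

**Step 1: Structure near saddle points.** We claim that $\alpha\le\theta e$ implies:

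- (S1) $e\le N^2\rho^2$, and some $j\in\mathcal J$ is unmatched.
- (S2) Every matched $l\in\mathcal J$ has $|U^\top v_l|\ge m_l/2$.
- (S3) $t_r^2\le b$.

Put $s_j=\sum_{i:\,t_i<m_j/2}\pi_{ij}$. By (B.2),

$$m_j^2|Hv_j|^2=m_j^2\sum_i\pi_{ij}(t_i-m_j)^2\le4\alpha^2+m_j^4s_j.\tag{D.2}$$

The eigengap gives $|m_l-m_j|\ge gm_j/2$ for all $l\ne j$. If $t_i$ matches $j$, then $t_i\ge7m_j/8$ and $|t_i-m_l|\ge3gm_j/8$ for $l\ne j$. So (B.2) gives $s_j\le1-\pi_{ij}\le10\alpha^2/(g^2m_j^4)$. Hence

$$m_j|Hv_j|\le4\alpha/g\qquad\text{for matched }j.\tag{D.3}$$

By (B.1), $\|HT^\star\|_F\ge e-\alpha\ge e/2$. So some $j$ has $m_j|Hv_j|\ge e/(2\sqrt r)$. It is unmatched by (D.3), and (D.2) gives

$$\lambda_j\ge e/\sqrt{8r}\ge e/N\ge\rho^2/N^2.$$

Because $j$ is unmatched, (B.2) gives $1-s_j\le256\alpha^2/(g^2m_j^4)\le1/2$. Thus $D\ge m_j^3/24$, and so $\lambda_j\le N\rho^2$. This proves (S1).

For (S2), use $|U^\top v_l|=|Tv_l|\ge m_l-|Hv_l|$, together with (D.3) and $\alpha\le\theta N^4\lambda_l$.

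For (S3), keep the unmatched index $j$. Since $r\ge r^\star$, the range of $U$ contains a unit vector $z$ orthogonal to all $v_l$ with $l\le r^\star$, $l\ne j$. Then $|Hz|\le\alpha/t_r$, and

$$|T^\star z|\le m_j\Big(\sum_{i\le r}\pi_{ij}\Big)^{1/2}\le\frac{8\alpha}{gt_r}.$$

So $t_r\le|Tz|\le9\alpha/(gt_r)$, and $t_r^2\le\theta N^3\rho^2\le b$.

**Step 2: The correction.** For $j\in\mathcal J$, write $\lambda=\lambda_j$, $v=v_j$, and

$$w=U^\top v,\qquad\phi=(\lambda I-U^\top U)(bI+U^\top U)^{-1},\qquad\ell(x)=\frac{1+\log(1+x/\zeta)}{\zeta+x}.$$

Define

$$\Psi_j(U)=h(w,\phi)=(w^\top\phi w)\,\ell(|w|^2),\qquad\mathcal L=D-\omega\rho^3\sum_{j\in\mathcal J}\Psi_j.$$

These functions are invariant under $U\mapsto UO$. We have $-I\preceq\phi\preceq N^5I$, $\ \zeta\ge p^{-2}$ and $\|U\|\le1+(3D)^{1/3}$. Hence $|\Psi_j|\le\mathsf P(1+D)$ for every $U$. For large $n_3$, this gives the bound on $|\mathcal L-D|$.

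Rescaling $w$ by $\sqrt\zeta$ shows that, for all $w$ and all symmetric $\Phi$,

$$\|\nabla_w^kh(w,\Phi)\|\le C\|\Phi\|\zeta^{-k/2},\qquad k=1,2,3.\tag{D.4}$$

At the current point, put

$$K=1+\log(1+|w|^2/\zeta)\le\mathsf P,\qquad a_i=\frac{w_i^2}{\zeta+|w|^2},\qquad a=\sum_ia_i<1,\qquad u=\frac{\gamma e^2}{\rho^3}.$$

By (D.1), the following bounds hold:

$$\gamma e/\rho\le Nu,\quad\gamma\rho\le N^2u,\quad\gamma^2e^2/\zeta=uN^{-n_1},\quad\sqrt u=o(1),\quad\sqrt u/p=o(1)u.\tag{D.5}$$

Let $\Delta=-\gamma W$ and $y=\Delta^\top v$. Lemma 1 gives $|y|,\|Q^\top\Delta\|=O_m(r\gamma e)$ and $\|\Delta\|=O_m(\gamma e\sqrt p)$.

**Step 3: The change of $\phi$.** Let $M=(bI+U^\top U)^{-1}$, so that $\phi=(\lambda+b)M-I$. For every $U$ we have $\|UM^{1/2}\|\le1$. So the second derivative of $M$ along $\Delta$ has norm at most $10\|\Delta\|^2/b^2$, and

$$\phi_+-\phi=-(\lambda+b)M(U^\top\Delta+\Delta^\top U)M+O(\mathsf P\|\Delta\|^2/\rho^2).$$

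The linear term has norm at most $\mathsf P\|Q^\top\Delta\|/\rho$. Thus $\|\phi_+-\phi\|=O_m(\mathsf Pu)$.

The mean is smaller. By (B.1), $U^\top E=U^\top(HT+TH)-Q^\top(TH)H$, so $\|MU^\top E\|\le\mathsf P\alpha/\rho$. Lemma 1(a) and (D.5) now give

$$\|\mathbb E(\phi_+-\phi)\|\le\mathcal E,\qquad\mathcal E:=u\big(\mathsf P\alpha/e+\mathsf P\gamma p+o(1)\big).$$

Below, $\mathcal E$ denotes any bound of this form. The function $h$ is linear in its second argument, and $|h(w,\Phi)|\le K\|\Phi\|$. By (D.4),

$$|\mathbb Eh(w+y,\phi_+-\phi)|\le K\|\mathbb E(\phi_+-\phi)\|+C\zeta^{-1/2}\,\mathbb E\big[|y|\,\|\phi_+-\phi\|\big]\le\mathcal E.\tag{D.6}$$

**Step 4: The change of $w$.** Expand $h(w+y,\phi)$ to second order in $y$. By (D.4) and (D.5), the expected remainder is at most $\mathsf Pu^{3/2}=o(1)u$.

Since $v$ is an eigenvector of $X^\star$, we have $-(Q^\top Ev)_i=\beta_iw_i$. Here $\beta_i$ and the diagonal entries of $\phi$ are

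$$\beta_i=\frac{\lambda-t_i^2}{t_i},\qquad\phi_i=\frac{\lambda-t_i^2}{b+t_i^2}.$$

By Lemma 1(a), $\mathbb Ey=\gamma(\Lambda_{ii}\beta_iw_i)_i+O(\mathsf P\gamma e/p)$. By (D.4) and (D.5), the last term contributes $o(1)u$. Differentiating $h$ gives

$$w_i\,\partial_ih=2a_i\Big(K\phi_i-(K-1)\sum_la_l\phi_l\Big),$$

and therefore

$$\sum_i\beta_iw_i\,\partial_ih=2\sum_ia_i\phi_i\beta_i+2(K-1)\Big[\sum_ia_i\phi_i\beta_i-\sum_ia_i\phi_i\sum_ia_i\beta_i\Big].$$

Put mass $a_i$ at $t_i$, and mass $1-a$ at $t=\sqrt\lambda$, where both $\phi$ and $\beta$ vanish. The bracket is then the covariance of two decreasing functions of $t$, so it is nonnegative. This is why large values of $|\beta_i|$ do no harm.

The factor $\Lambda$ changes the sum by at most $o(1)\sum_ia_i|\beta_i|$. We have $\phi_i\beta_i\ge0$, and $|\phi_i|\ge3/5$ unless $t_i^2\in[\lambda/4,4\lambda]$. So $|\beta_i|\le2(\phi_i\beta_i+\sqrt\lambda)$. The expected first-order term is therefore at least $\gamma\sum_ia_i\phi_i\beta_i-o(1)u$.

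For the second-order term, write $\ell=\ell(|w|^2)$. The bounds $|\ell'|\le\ell/(\zeta+|w|^2)$ and $|\ell''|\le2\ell/(\zeta+|w|^2)^2$ give $\|\nabla_w^2h-2\ell\phi\|\le\mathsf Pa\ell$. Together with (D.6), we obtain

$$\mathbb E\Psi_j(U_+)-\Psi_j(U)\ \ge\ \gamma\sum_ia_i\phi_i\beta_i+\ell\,\mathbb E[y^\top\phi y]-\mathsf Pa\ell\gamma^2e^2-\mathcal E.\tag{D.7}$$

Also $(1-a)/\zeta\le\ell\le1/\zeta$. In particular, the right side of (D.7) is always at least $-\mathsf Pu$.

**Step 5: Progress near saddle points.** Suppose $\alpha\le\theta e$. By (S3), $\phi_r\ge N^2/4$. Lemma 1(b) and (c) then give, for large $C_0$,

$$\mathbb E[y^\top\phi y]\ge(cN^2-Cr^2)\gamma^2e^2\ge\gamma^2e^2.$$

If $j$ is matched, (S2) gives $\ell\le\mathsf P/\rho^2$, so (D.7) is at least $-\mathcal E$.

If $j$ is unmatched, we treat $t_i\le2m_j$ and $t_i>2m_j$ separately to get

$$\phi_i\beta_i=\frac{(\lambda-t_i^2)^2}{(b+t_i^2)t_i}\ge\frac{g^2m_j}{640}\ge\frac\rho{N^3}.$$

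By (S1), $\gamma\rho\ge u/N^4$. For large $n_1$, (D.7) is therefore at least

$$u\big[aN^{-7}+(1-a)N^{-n_1}-\mathsf PaN^{-n_1}\big]-\mathcal E\ \ge\ uN^{-n_1}-\mathcal E.$$

An unmatched index exists by (S1). For large $n_2,n_4,n_5$, the expected increase of $\sum_j\Psi_j$ is thus at least $\frac12uN^{-n_1}$.

**Step 6: Conclusion.** Lemma 2 and (D.1) give

$$\mathbb ED(U_+)-D\le-2\gamma\alpha^2+\gamma e^2(\mathsf P\gamma p+o(1)).$$

Since $\rho^3u=\gamma e^2$,

$$\frac{\mathbb E\mathcal L(U_+)-\mathcal L(U)}{\gamma e^2}\le\mathsf P\gamma p+o(1)+\begin{cases}-2\theta^2+\mathsf P\omega&\text{if }\alpha>\theta e,\\-\frac12\omega N^{-n_1}&\text{if }\alpha\le\theta e.\end{cases}$$

With our order of constants, both cases are at most $-\frac14\omega N^{-n_1}$. The bound $e\ge\rho^2/N$ finishes the proof. □

*Proof of Theorem 2.* We have $D(U_0)\le r$. For $l\ge1$, put $\rho_l^3=r2^{-l}$, ending at the first $l$ with $\rho_l\le2\sigma/N$. There are at most $C\log p$ such stages. They are used only in the analysis.

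Stage $l$ starts with $D\le2\rho_l^3$. It succeeds when $D<\rho_l^3$, and fails if $D>N\rho_l^3$ occurs first. During the stage, $\mathcal L+\rho_l^3/4$ is a supermartingale. It is at least $\frac34D$ and starts at or below $3\rho_l^3$. By Lemma 3 and optional stopping, the stage fails with probability at most $4/N$, and its expected length is at most $3N^C/(\gamma\rho_l)$.

Sum over the stages and apply Markov's inequality. With probability at least $1-\delta/2$, we reach $D\le8\sigma^3/N^3$ within $N^C\sqrt\tau/\gamma$ steps. Restart the clock at that time.

In the region $D\le\sigma^3/24$, Lemma 2 gives $\|H\|\le\sigma/2$, $\ e\le3\alpha$ and $e^2\le8D$. So (B.3) becomes

$$\mathbb ED(U_+)\le D-\gamma e^2/9.\tag{D.8}$$

By Ville's inequality, the iterates leave this region with probability at most $192/N^3\le\delta/4$.

(a) By Lemma 2(c), the right side of (D.8) is at most $(1-\gamma\sigma/12)D$. As in Section C, with probability at least $1-\delta/4$ we get $e_k^2\le\sigma^3(1-\gamma\sigma/12)^k$ for all $k$.

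(b) Let $I_k$ indicate that the region has not been left by time $k$, and let $d_k=\mathbb E[D(U_k)I_k]$. By (D.8), Lemma 2(b) and Jensen's inequality,

$$d_{k+1}\le d_k-\tfrac19\gamma r^{-1/3}d_k^{4/3}.$$

Hence $d_k\le Cr/(\gamma k)^3$. Summing (D.8) over $k\le i<2k$ gives

$$\mathbb E\Big[I_{2k}\min_{i<2k}e_i^2\Big]\le\frac{9d_k}{\gamma k}\le\frac{Cr}{(\gamma k)^4}.$$

Markov's inequality and $\sqrt\tau\le\varepsilon^{-1/2}$ complete the proof. □

### E. Proof of Theorem 3

The idea is that a step long enough to correct the weakest direction adds noise to the strongest ones. We track both effects with one supermartingale.

Write both methods as $\Delta=U_+-U=-\gamma\nu\chi YJ$, with $\gamma\ge0$ determined by the past.

- For Algorithm 1, $J=J(\Gamma)$. Set $\bar J=I$ and $\iota=\sigma$.
- For (II.3), $J=S$. Set $\bar J=S$ and $\iota=\sigma^2$.

Put $\beta^2=B/p$ and $s=\|X^\star\|_F^2\in[1,r]$. The condition on $p$ gives $\beta^2\le c\iota$ and $\epsilon_0^2\le\iota/s$.

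Let $\Pi_\perp$ project onto $\ker X^\star$. Then $\Pi_\perp EQ=\Pi_\perp US$, so $\|\Pi_\perp US\|_F\le e$ and

$$\mathbb E\,\Pi_\perp\Delta=-\gamma(\Pi_\perp US\bar J+eR').\tag{E.1}$$

Here $\|R'\|_F\le\epsilon_0$ for Algorithm 1, and $R'=0$ for (II.3).

Use the splitting of Lemma 1, with the range of $\Pi$ containing those of $U$ and $X^\star$. It shows that $\Pi_\perp U_k$ has full column rank almost surely from the first nonzero step onward.

**Step 1: A negative moment.** Fix a matrix $F$ with $r$ rows, and suppose $x=\Pi_\perp UF\ne0$. Define

$$\varrho=\frac{\|x_+\|_F}{\|x\|_F},\qquad u=\frac{\gamma e\|\bar JF\|_F}{\beta\|x\|_F},\qquad m=\frac{\|\mathbb Ex_+-x\|_F}{\|x\|_F}.$$

We claim that, for an absolute constant $u_0$,

$$\mathbb E\varrho^{-1/2}\le1+m-cu^2\ \text{ if }u\le u_0,\qquad\mathbb E\varrho^{-1/2}\le\tfrac12\ \text{ if }u>u_0.\tag{E.2}$$

Assume $\gamma>0$, and scale $F$ so that $\|x\|_F=1$. Write $x_+=x+x'+x''$, where $x'=\Pi_\perp\Pi\Delta F$ and $x''=(I-\Pi)\Delta F$. The last term is orthogonal to $x+x'$. Let $a'=\|x'\|_F$ and $a''=\|x''\|_F$. The proof of Lemma 1 gives

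$$a'\le\epsilon_1u\chi\Theta,\qquad a''\ge u\chi/\Theta,\qquad\Theta=O_m(1),\qquad\epsilon_1=(r+\sqrt B)/\sqrt p.$$

Since $\mathbb E\chi^{-3/4}\le C$, we get $\mathbb E\varrho^{-1/2}\le Cu^{-1/2}$. This fixes $u_0$. Moreover,

$$\varrho^{-1/2}\le1-\tfrac12\langle x,x'\rangle+Ca'^2-c\min\{1,a''^2\}+Ca'^{5/2}a''^{-1/2}.$$

This follows from Taylor's formula if $a'\le1/2$, and from $\varrho\ge a''$ otherwise. In expectation, the two terms involving $a'$ total at most $C\epsilon_1^2u^2$, while $\mathbb E\min\{1,a''^2\}\ge c\min\{1,u^2\}$. As $\epsilon_1$ is small, (E.2) follows.

**Step 2: Weak and strong directions.** Fix a symmetric $r\times r$ matrix $S_0$ with eigenvalues $m_1,\dots,m_r$, and a unit vector $z$ with $S_0z=\sigma z$. Suppose that

$$\|S-S_0\|\le\sigma^3/(6r).\tag{E.3}$$

Then $\|\Pi_\perp U\|_F\le2e/\sigma$.

Take $F=z$, and call the ratio $\varrho_1$. Here $|x|\le2e/\sigma$, and $|\bar Jz|$ is within a factor $2$ of $\iota/\sigma$. By (E.1) and (E.3),

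$$m\le\gamma\iota+C\beta u\sqrt{\iota/s},\qquad\gamma\iota\le C\beta u.$$

Absorbing the terms linear in $u$ into $-cu^2$ in (E.2) gives

$$\mathbb E\varrho_1^{-1/2}\le\exp\big(C\min\{\gamma\iota,\beta^2\}+C\beta^2\iota/s\big).$$

Now take $F=S_0$, and call the ratio $\varrho_2$. Here $\|x\|_F\le2e$ and $\|\bar JS_0\|_F\ge\sqrt s/2$. Thus $u\ge\gamma\sqrt s/(4\beta)$, and (E.1) gives $m\le C\beta u/\sqrt s$. Hence

$$\mathbb E\varrho_2^{-1/2}\le\exp\big(C\beta^2/s-c\min\{1,\gamma^2s/\beta^2\}\big).$$

By the Cauchy–Schwarz and Jensen inequalities,

$$\log\mathbb E\big[\varrho_1^{-1/4}\varrho_2^{-\iota/4}\big]\le C\min\{\gamma\iota,\beta^2\}-c\iota\min\{1,\gamma^2s/\beta^2\}+C\beta^2\iota/s\le C'\beta^2\iota/s.\tag{E.4}$$

For the last step, use $\beta^2\le c\iota$ when $\gamma^2s\ge\beta^2$, and maximize the quadratic in $\gamma$ otherwise. The bound holds for every $\gamma\ge0$.

Start at a time $k_0$ at which $\Pi_\perp U_{k_0}$ has full rank, and stop when (E.3) fails. By (E.4), the process

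$$|\Pi_\perp U_kz|^{-1/4}\,\|\Pi_\perp U_kS_0\|_F^{-\iota/4}\exp(-C'\beta^2\iota k/s)$$

is a nonnegative supermartingale, conditionally on the past at $k_0$. It is therefore almost surely bounded. Both norms are at most $2e_k/\sigma$. So, almost surely on the event that (E.3) holds for all $k\ge k_0$,

$$\liminf_kk^{-1}\log e_k\ge-4C'\beta^2\iota/s.\tag{E.5}$$

**Step 3: Removing (E.3).** It suffices to consider the event $\limsup_kk^{-1}\log e_k<0$. On it, some step is nonzero, and $\|\Pi_\perp U_k\|$ decays geometrically. Moreover,

$$\|\Delta_k\|\le\Theta_k\|(I-\Pi)\Delta_k\|\le\Theta_k\|\Pi_\perp U_{k+1}\|,$$

where $\Theta_k=\|Y\|/\sigma_{\min}(Y_2)=O_m(1)$. By the Borel–Cantelli lemma, $\Theta_k\le k$ eventually. Hence $U_k$ converges, and $S_k$ tends to a matrix with eigenvalues $m_1,\dots,m_r$.

So (E.3) holds from some $k_0$ onward, for some $S_0$ in a fixed countable dense set of such matrices. Applying (E.5) to these countably many pairs $(k_0,S_0)$ proves (IV.1). □
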